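# Predicting a fractional process from its square: a phase transition in the Hurst index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a Gaussian process with memory survives when only its square is observed. Let $X$ be a fractional Brownian motion or a fractional Ornstein–Uhlenbeck process with Hurst index $H$. If $H<\sqrt2-\frac12\approx0.914$, the signs of $X$ cannot be recovered from $X^2$, even from a continuous record. If moreover $H\ne\frac12$, every forecast of $X_T^2$ from past squares has an excess mean square error that stays away from zero at all sampling frequencies. If $H\ge0.97$, then $X^2$ determines $X$ up to one global sign, and the excess error of the optimal forecast tends to zero. The constant $\sqrt2-\frac12$ is the exact threshold for the mechanism behind the loss: two copies of $X$ can differ by a single reflection at a zero if and only if $H$ is below it. The same two phases occur for every nonconstant analytic observation function with a reflection symmetry, while the other nonconstant analytic functions lose nothing. Full recovery for $\sqrt2-\frac12\le H<0.97$ is left open.

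## 1 Introduction

Many path-dependent models describe an observed quantity as a function of a hidden Gaussian process. A variance or an interest rate is modeled as the square of a factor. The distance between two tracked particles is the modulus of their difference. When the hidden process has memory, what such a function discards about the past may matter for the future.

Zheng and Han (2024) use deep networks to learn the predictor
$$\mathbb E\big[W_T\mid\mathcal F^{D,V,N}_s\big],\qquad \mathcal F^{D,V,N}_s=\sigma(V_{t_1},\dots,V_{t_N}),\quad t_j=js/N,\quad s<T,$$
of a process $W$ from an observed process $V$. As $N\to\infty$, it approaches the predictor given $\mathcal F^{C,V}_s=\sigma(V_t,\ t\le s)$. In their worked Gaussian examples, $V$ generates the filtration of the driving fractional Brownian motion (fBm), so the limit is known. Their non-Gaussian example, a fractional Cox–Ingersoll–Ross process, is a quadratic function of a fractional Ornstein–Uhlenbeck (fOU) process, and they treat this function as non-invertible. This raises a question that precedes any choice of learning method. If the observation is not invertible, can frequent sampling still attain the forecast based on the hidden path?

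We study this question for the square, and then for all analytic observation functions. For Brownian motion, the signs of the excursions are independent of the modulus, and they are irrelevant for forecasting the square. For $H\neq\frac12$ the signs affect the forecast. They also leave a trace in the modulus, since the increments on the two sides of a zero are correlated at every scale. One might therefore expect recovery for all $H\ne\frac12$. We prove that this is false, and that recovery nevertheless occurs for large $H$. Put $H_*=\sqrt2-\frac12$.

- Two copies of the process can differ by one reflection at a random zero if and only if $H<H_*$ (Theorem 4).
- For $H\ge0.97$ the modulus determines the path up to a global sign, although the path is nowhere differentiable and its zeros are not isolated (Theorem 8).
- A nonconstant analytic observation function can lose information only through a reflection symmetry (Theorem 9).
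- Forecasting the square from its own past has a permanent excess error for $H<H_*$, $H\ne\frac12$, and none for $H\ge0.97$ (Theorem 10).

Prediction from the full Gaussian past is classical. Gripenberg and Norros (1996) found the predictor of fBm, and Sottinen and Viitasaari (2017) described its conditional law. Fink, Klüppelberg and Zähle (2013) treated fOU and fractional Cox–Ingersoll–Ross processes. These formulas require the underlying Gaussian path. We know of no earlier work that decides when the square supplies it.

The closest reconstruction result that we know is due to Garban and Sepúlveda (2020). They recover the two-dimensional lattice free field from its values modulo a period, and obtain two phases with an undecided interval between them. Like them, we compare two conditionally independent copies of the hidden object. For fBm with $H\le\frac12$, failure of sign recovery can also be deduced from a known ferromagnetic structure (Remark 5). That argument does not apply for $H>\frac12$. Hiding a singular perturbation at a random time goes back at least to Davis and Monroe (1984). Our truncated second moment argument is modeled on those for multiplicative chaos (see Berestycki, 2017).

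Section 2 collects the tools. Section 3 contains the main results. Section 4 evaluates the exponent that gives the value $0.97$, and Section 5 concludes. Two technical lemmas are proved in the appendix.

## 2 Fractional Brownian motion, Toeplitz determinants and quadratic forms

### 2.1 Fractional Brownian motion

Let $(B_t)_{t\in\mathbb R}$ be an fBm with index $H\in(0,1)$, so that $B_0=0$ and $\mathbb E(B_t-B_u)^2=|t-u|^{2H}$. Put $\alpha=H+\frac12$. Then $H<H_*$ means $\alpha^2<2$. Constants $C,c>0$, and those implicit in $\asymp$, do not depend on $N$.

Let $P_{x_0}$ be the law of $x_0+B$ on $C[0,s]$. We call a process *admissible* if its law on $C[0,s]$ is equivalent to some $P_{x_0}$. By Girsanov's theorem, the fOU process
$$dA_t=-\lambda A_t\,dt+dB_t,\qquad A_0=x_0,\qquad\lambda\ge0,\tag{1}$$
is admissible, and so are solutions of additive equations with bounded Lipschitz drift (Kleptsyna and Le Breton, 2002; Nualart and Ouknine, 2002). By self-similarity, we take $s=1$ in the proofs.

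Up to a constant factor in the norm, the Gaussian space of $B$ is the homogeneous Sobolev space $\dot H^{1/2-H}(\mathbb R)$, with $B_t-B_u$ corresponding to $\mathbf 1_{[u,t]}$. Its dual is $\dot H^{H-1/2}(\mathbb R)$ (see Norros and Saksman, 2009). Hence every $g\in C_c^\infty(\mathbb R)$ with $g(0)=0$ has the form $g(t)=\mathbb E[B_tY]$ for some $Y$ in the Gaussian space. Adding such a $g$ preserves null sets, by the Cameron–Martin theorem. In particular, all the $P_{x_0}$ are equivalent on $[\delta,1]$ for $\delta>0$. Taking $g=1$ on $[\delta,1]$ makes $Y$ orthogonal to the increments there, so
$$\operatorname{Var}\big(B_t\mid B_u-B_v,\ u,v\in[\delta,1]\big)\ge1/\mathbb EY^2>0,\qquad t\in[\delta,1].\tag{2}$$

If $V$ is continuous and $Y\in L^2$, then
$$\mathbb E[Y\mid\mathcal F^{D,V,N}_s]\to\mathbb E[Y\mid\mathcal F^{C,V}_s]\quad\text{in }L^2.\tag{3}$$
Indeed, bounded continuous functions of finitely many values of $V$ are dense in $L^2(\mathcal F^{C,V}_s)$, and each is a limit of functions of the grid values.

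The next lemma is a variant of the local independence results of Norros and Saksman (2009). It is proved in the appendix.

**Lemma 1.** *Let $\Pi_{\rm in}$ and $\Pi_{\rm out}$ be the orthogonal projections onto the closed spans of $\{B_t:t\in[0,1]\}$ and $\{B_t:t\notin(-1,2)\}$. Then $\Pi_{\rm in}\Pi_{\rm out}$ is Hilbert–Schmidt and has operator norm less than $1$.*

### 2.2 Toeplitz determinants

Define
$$w(\xi)=\Big(c_H\sum_{n\in\mathbb Z}|\xi+2\pi n|^{-2\alpha}\Big)^{-1},\qquad\Gamma_{ij}=\frac1{2\pi}\int_{-\pi}^{\pi}\cos\big((i-j)\xi\big)\,w(\xi)\,d\xi .$$
Here $c_H$ is the constant for which $(B_{j+1}-B_j)_{j\in\mathbb Z}$ has spectral density $|1-e^{\mathrm i\xi}|^2/w$ with respect to $d\xi/2\pi$. For finite $I\subset\mathbb Z$, let $\Gamma_I$ be the corresponding principal submatrix.

Write $w=|1-e^{\mathrm i\xi}|^{2\alpha}e^{h}$. The function $h$ is smooth on the circle away from $0$. Near $0$ it is a smooth function minus $\log(1+|\xi|^{2\alpha}\psi(\xi))$, with $\psi$ smooth and positive. The $n$th derivatives of this logarithm and of $w$ are $O(|\xi|^{2\alpha-n})$. A dyadic decomposition therefore shows that the Fourier coefficients of $h$ and $w$ are $O(|k|^{-1-2\alpha})$. In particular,
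$$|\Gamma_{ij}|\le C|i-j|^{-2-2H},\qquad i\ne j.\tag{4}$$

We use the following case of the Fisher–Hartwig theorem (Deift, Its and Krasovsky, 2014, Theorem 1.1). Let $\beta>-\frac12$, and let $h$ be real with Fourier coefficients satisfying $\sum|k|^p|h_k|<\infty$ for some $p>1$. Then the $n\times n$ Toeplitz determinant of $|1-e^{\mathrm i\xi}|^{2\beta}e^h$ is asymptotic to a positive multiple of $e^{nh_0}n^{\beta^2}$.

Since $2\alpha>1$, the theorem applies here. Let $D_n=\det\Gamma_{\{1,\dots,n\}}$ and $D_0=1$, and let $D_n'$ be the covariance determinant of $n$ consecutive unit increments of $B$. Then
$$D_n\asymp e^{nh_0}(1+n)^{\alpha^2},\qquad D'_n\asymp e^{-nh_0}(1+n)^{(1-\alpha)^2}.\tag{5}$$

Put $\Lambda=\{-N,\dots,2N\}\setminus\{0\}$, and let $\Phi$ be a centered Gaussian vector with covariance $\Gamma_\Lambda^{-1}$.

**Lemma 2.** *(1) If $I\subset\mathbb Z$ is finite and $p\in\mathbb Z\setminus I$, then $\Gamma_I^{-1}\le\operatorname{Cov}\big((B_i-B_p)_{i\in I}\big)$ as quadratic forms.*

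*(2) The law of $(\Phi_1,\dots,\Phi_N)$ has density at most $C$ with respect to the law of $(B_1,\dots,B_N)$.*

**Proof.** The map $B_j\mapsto(e^{\mathrm ij\xi}-1)w^{-1/2}$ extends to an isometry from the closed span of $(B_j)_{j\in\mathbb Z}$ into the Hermitian functions in $L^2(d\xi/2\pi)$. It is onto: if $u$ is orthogonal to its range, all Fourier coefficients of the integrable function $\bar u\,(e^{\mathrm i\xi}-1)w^{-1/2}$ vanish. Let $Y_j$ be the preimage of $e^{\mathrm ij\xi}w^{1/2}$. Then
$$\mathbb E[Y_iY_j]=\Gamma_{ij},\qquad\mathbb E[(B_i-B_p)Y_j]=\delta_{ij}-\delta_{pj}.$$
So the projection of $(B_i-B_p)_{i\in I}$ onto the span of $Y_I$ is $\Gamma_I^{-1}Y_I$, whose covariance is $\Gamma_I^{-1}$. This proves (1).

Take $I=\Lambda$ and $p=0$. The closed span of $\{B_i:i\notin\Lambda\}$ is orthogonal to $Y_\Lambda$ and has codimension at most $|\Lambda|$. It is therefore the orthogonal complement of $Y_\Lambda$. Thus $\Phi$ has the law of the residual of $B_\Lambda$ after projection onto the $B_i$ with $i<-N$ or $i>2N$.

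Let $\rho_i$ be the canonical correlations between these variables and $(B_1,\dots,B_N)$. In canonical coordinates, the two laws in (2) are $\bigotimes_i\mathcal N(0,1-\rho_i^2)$ and $\bigotimes_i\mathcal N(0,1)$. The density is at most $\prod_i(1-\rho_i^2)^{-1/2}$, which is bounded by self-similarity and Lemma 1. ∎

### 2.3 Gaussian quadratic forms

A nonnegative integrable quadratic form $F$ of a centered Gaussian process corresponds to a positive trace class operator $K$ on the Cameron–Martin space. We have $\operatorname{tr}K=\mathbb EF$, and $\|K\|$ is the supremum of $F$ on the Cameron–Martin unit ball. For two such forms and $\theta>0$ with $\theta\|K_1\|<1$,
$$\mathbb Ee^{\theta(F_1-F_2)/2}=\det(I-\theta K_1+\theta K_2)^{-1/2}\le\det(I-\theta K_1)^{-1/2}\det(I+\theta K_2)^{-1/2}.\tag{6}$$
To see the inequality, factor out $I+\theta K_2$. Multiplying $K_1$ on both sides by the contraction $(I+\theta K_2)^{-1/2}$ does not increase its eigenvalues.

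Suppose that $F=\int_0^LZ_u^2\,du$, where $Z$ is stationary with spectral density $S$ with respect to $d\xi/2\pi$. Then
$$\log\det(I+\theta K)\ge\frac L{2\pi}\int_{\mathbb R}\log(1+\theta S)\,d\xi.\tag{7}$$
For this standard bound, take an orthonormal eigenbasis $(e_n)$ of the covariance operator on $L^2[0,L]$. The eigenvalues are $\frac1{2\pi}\int S|\hat e_n|^2$. Apply Jensen's inequality to each of them and use $\sum_n|\hat e_n|^2=L$.

## 3 Main results

### 3.1 Reflections at a zero and the threshold $\sqrt2-\frac12$

For a path $x$, let $\sigma_\tau x$ equal $x$ up to time $\tau$ and $-x$ afterwards. For a vector $\varphi$, define $\sigma_k\varphi$ in the same way.

Fix $0<a<b<1$ and put $I_N=\{k\in\mathbb Z:a<k/N<b\}$. For $k\le l$ in $I_N$ and $\varphi\in\mathbb R^\Lambda$, define
$$W_{kl}(\varphi)=\sum_{i\le k,\ j>l}\Gamma_{ij}\varphi_i\varphi_j,\qquad W_k=W_{kk},\qquad z_k=\mathbb Ee^{W_k(\Phi)}.$$
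Let $Q_k$ have density $e^{W_k}/z_k$ with respect to the law of $\Phi$. This tilt deletes the entries of the precision matrix that link $\{i\le k\}$ to $\{j>k\}$. Under $Q_k$ the two blocks are therefore independent, and $Q_k$ is invariant under $\sigma_k$. The following lemma is proved in the appendix.

**Lemma 3.** *For each $\eta>0$ there is $C_0$ such that, for all $N$ and $k\in I_N$, the event*
$$G_k=\Big\{|W_{kl}|\le\eta\log\frac N{1+l-k}+C_0\ \text{ for all }l\in I_N,\ l\ge k\Big\}$$
*satisfies $Q_k(G_k)\ge\frac12$.*

**Theorem 4.** *Let $X$ be admissible and $0<a<b<s$.*

*(1) If $H<H_*$, there is a coupling $(X,X')$ of two copies of $X$ such that, with positive probability, $X'=\sigma_\tau X$ for a random zero $\tau\in(a,b)$ of $X$, and $X'=X$ otherwise. In particular, $\operatorname{sgn}(X_aX_b)$ is not almost surely a function of $(|X_t|)_{t\le s}$.*

*(2) If $H\ge H_*$, there is a Borel set of paths, of full measure under every $P_{x_0}$, that contains no $x,x'$ with $x'=\pm\sigma_\tau x$ on a neighborhood of some $\tau\in(0,s)$.*

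**Proof of (1).** *Step 1: a second moment bound.* Choose $\eta>0$ with $\alpha^2/2+\eta<1$, and put
$$L_k=\mathbf 1_{G_k}e^{W_k}/z_k,\qquad M=|I_N|^{-1}\sum_{k\in I_N}L_k.$$
Let $g_k$ be the $(0,0)$ entry of $\Gamma_{\{-N,\dots,k\}}^{-1}$. It is the supremum of $2v_0-v^\top\Gamma v$ over vectors $v$ supported in $\{-N,\dots,k\}$, so it is nondecreasing in $k$. By Cramer's rule, $\det\Gamma_{\Lambda\cap(-\infty,k]}=g_kD_{N+k+1}$.

For $k\le l$, tilting by $W_k+W_l-W_{kl}$ deletes all links among the three blocks cut out by $k$ and $l$. Put $z_{kl}=\mathbb Ee^{(W_k+W_l-W_{kl})(\Phi)}$. Gaussian integration gives
$$z_k^2=\frac{g_{2N}D_{3N+1}}{g_kD_{N+k+1}D_{2N-k}},\qquad z_{kl}^2=\frac{g_{2N}D_{3N+1}}{g_kD_{N+k+1}D_{l-k}D_{2N-l}}.$$
The exponential factors in (5) cancel in the following ratio, so
$$\Big(\frac{z_{kl}}{z_kz_l}\Big)^2=\frac{g_l}{g_{2N}}\cdot\frac{D_{N+l+1}D_{2N-k}}{D_{3N+1}D_{l-k}}\le C\Big(\frac N{1+l-k}\Big)^{\alpha^2}.$$
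Bounding $e^{W_{kl}}$ on $G_k$, we obtain
$$\mathbb E[L_k(\Phi)L_l(\Phi)]\le e^{C_0}\Big(\frac N{1+l-k}\Big)^{\eta}\frac{z_{kl}}{z_kz_l}\le C\Big(\frac N{1+l-k}\Big)^{\alpha^2/2+\eta}.$$
The exponent is less than $1$. Summing over $k\le l$ gives $\mathbb EM(\Phi)^2\le C$.

*Step 2: passage to continuous time.* Give $(k,\varphi)$ the measure $|I_N|^{-1}\mathbf 1_{G_k}Q_k(d\varphi)$. Its mass lies in $[\frac12,1]$. It is invariant under $(k,\varphi)\mapsto(k,\sigma_k\varphi)$, because $W_{kl}\circ\sigma_k=-W_{kl}$.

Given $(k,\varphi)$, set $\tau=k/N$. Draw $x$ from the conditional law of $B$ on $[0,1]$ given $B_{j/N}=N^{-H}\varphi_j$ for $1\le j\le N$. Draw $x'$ independently in the same way, using $\sigma_k\varphi$. This defines a measure $\pi_N$ on triples $(\tau,x,x')$ that is symmetric in $x$ and $x'$.

For a Borel set $E$ of paths, let $u_E(\varphi_1,\dots,\varphi_N)\in[0,1]$ be the conditional probability that $x\in E$. The Cauchy–Schwarz inequality and Lemma 2(2) give
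$$\pi_N(x\in E)=\mathbb E\big[M(\Phi)\,u_E(\Phi_1,\dots,\Phi_N)\big]\le C\,P_0(E)^{1/2}.\tag{8}$$
Hence $(\pi_N)$ is tight. A subsequential limit $\pi$ is symmetric and has mass at least $\frac12$. It satisfies (8) for open sets, and then for all Borel sets by regularity.

Consider the continuous functional
$$(\tau,x,x')\mapsto\sup_{t}\big|\,|t-\tau|\,x'(t)-(\tau-t)\,x(t)\big|.$$
Under $\pi_N$ it is at most the sum of the moduli of continuity of $x$ and $x'$ at $1/N$. By tightness it vanishes $\pi$-almost everywhere. Thus $x'=\sigma_\tau x$ and, by continuity, $x(\tau)=0$.

*Step 3: the coupling.* Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $[0,a)$. Add $x_0\chi$ to both paths. This preserves the relation $x'=\sigma_\tau x$. The law of $B+x_0\chi$ is equivalent to $P_{x_0}$, so the common marginal of the two paths now has a density $\varrho$ with respect to the law of $X$.

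Restrict $\pi$ to $\{\varrho(x)\le n,\ \varrho(x')\le n\}$ and divide by $n$. For large $n$ this measure is nonzero, and its two path marginals are equal and dominated by the law of $X$. Place the remaining mass on the diagonal. This gives the coupling. We have $\tau\in(a,b)$ because $X_aX_b\ne0$ almost surely. On the reflection event, $|X|=|X'|$ and $X_aX_b=-X'_aX'_b$, which gives the last assertion.

**Proof of (2).** Fix rationals $0<a'<a<b<b'<1$. Let $p$ be the density of $y=(N^HB_{j/N})_{a'\le j/N\le b'}$, and let $aN-1\le k\le bN$. Let $\rho_i$ be the canonical correlations between the blocks $j\le k$ and $j>k$. Write $\Sigma$, $\Sigma_-$ and $\Sigma_+$ for the covariance matrices of $y$ and of the two blocks. In canonical coordinates one finds
$$\zeta_k:=\int\sqrt{p\cdot(p\circ\sigma_k)}=\prod_i(1-\rho_i^2)^{1/2}=\Big(\frac{\det\Sigma}{\det\Sigma_-\det\Sigma_+}\Big)^{1/2}.$$
The covariance determinant of a block of $n\asymp N$ values is $D'_{n-1}$ times the conditional variance of its first value given its increments. By (2) and (5), this is of order
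$$e^{-nh_0}N^{(1-\alpha)^2+2H}=e^{-nh_0}N^{\alpha^2}.$$
Hence $\zeta_k\asymp N^{-\alpha^2/2}$.

Under the probability density $\zeta_k^{-1}\sqrt{p\cdot(p\circ\sigma_k)}$, the function $\frac12\log(p\circ\sigma_k/p)$ has the law of $U=\sum_i\rho_i\gamma_i\gamma_i'$, where the $\gamma_i,\gamma_i'$ are independent standard normals. Conditioning on the $\gamma_i'$, we get
$$\mathbb P\big(p(\sigma_ky)\ge p(y)\big)=\zeta_k\,\mathbb E\big[e^{-U}\mathbf 1_{U\ge0}\big]\le\zeta_k\,\mathbb E\min\Big\{1,\Big(\sum_i\rho_i^2\gamma_i'^2\Big)^{-1/2}\Big\}.\tag{9}$$

We claim that $\sum_i\rho_i^2\to\infty$ uniformly in $k$. Each block contains at least $cN$ increments next to the cut. By stationarity and monotone convergence, it suffices to show that the product of the projections onto the spans of $(B_0-B_{-n})_{n\ge1}$ and $(B_{n+1}-B_1)_{n\ge1}$ is not Hilbert–Schmidt. It is not even compact. The unit vectors $n^{-H}(B_0-B_{-n})$ and $n^{-H}(B_{n+1}-B_1)$ tend weakly to $0$, while their inner product tends to $2^{2H-1}-1\ne0$.

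Since $\rho_i\le1$, Chebyshev's inequality now shows that the last expectation in (9) tends to $0$. Let $E_N$ be the set of paths whose rescaled grid vector $y$ satisfies $p(\sigma_ky)\ge p(y)$ for some $k$ in the above range. As $\alpha^2\ge2$,
$$P_0(E_N)=o\big(N^{1-\alpha^2/2}\big)=o(1).$$
Along a suitable subsequence, almost every path lies in only finitely many $E_N$. This holds under every $P_{x_0}$, since only the path on $[a',b']$ is involved. Intersect these sets of full measure over all rational $a',a,b,b'$.

Suppose that $x'=\pm\sigma_\tau x$ near $\tau$. Choose the four rationals in that neighborhood, with $a<\tau<b$. The grid vectors satisfy $y'=\pm\sigma_ky$ for $k=\lfloor N\tau\rfloor$. As $p$ is even, the path whose vector has the smaller density lies in $E_N$. This holds for every large $N$, so $x$ and $x'$ cannot both belong to the set just constructed. ∎

**Remark 5.** For $X=B$ and $H\le\frac12$, the last assertion of (1) also follows from known facts. The covariance is then the Green function of a killed stable process (see Eisenbaum, 2003). Given finitely many moduli, the signs therefore form a ferromagnetic Ising model, as for the free field (Lupu and Werner, 2016). By Griffiths' inequality, it is always optimal to guess that two signs agree. This argument is not available for $H>\frac12$.

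### 3.2 Recovery of the path from its modulus

Two paths with the same modulus could exchange signs on a Cantor set, and Theorem 4(2) does not exclude this. We now locate, inside an arbitrary pattern of sign changes, one zero at which the two paths together look unlike a line crossing the axis, at every small scale.

Let $\nu_r(dy)=(1+H)r^{-1-H}y^H\,dy$, a probability measure on $(0,r)$. For a path $x$ and a time $t$, put
$$m_\pm=\int\frac{x(t\pm y)-x(t)}{y^H}\,\nu_r(dy),\qquad e_\pm=\int\Big(\frac{x(t\pm y)-x(t)}{y^H}\Big)^2\nu_r(dy),$$
$$q(x;t,r)=\tfrac12(e_++e_-)+2m_+m_-.$$

**Lemma 6.** *Let $x,x'$ be continuous on $[a,b]$, with $|x|=|x'|$ and $x(a)x'(a)>0>x(b)x'(b)$. Then there is $t\in(a,b)$ such that $x(t)=0$ and*
$$q(x;t,r)+q(x';t,r)\ge0\qquad\text{for all }0<r\le\min(t-a,\,b-t).$$

**Proof.** Put $u=(x+x')/2$ and $v=(x-x')/2$. Then $uv=0$ and $|u|+|v|=|x|$. The function $t\mapsto\int_a^t(|u|-|v|)$ has positive derivative at $a$ and negative derivative at $b$. Let $t\in(a,b)$ maximize it. Then $|u(t)|=|v(t)|$, so both vanish.

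Define $U_\pm=(1+H)r^{-1-H}\int_0^r|u(t\pm y)|\,dy$, and define $V_\pm$ likewise from $v$. Maximality gives $U_-\ge V_-$ and $U_+\le V_+$. Hence $(U_+-V_+)(U_--V_-)\le0$, and
$$2(U_+U_-+V_+V_-)\le(U_++V_+)(U_-+V_-)\le\sqrt{e_+e_-}\le\tfrac12(e_++e_-).$$
The middle step is the Cauchy–Schwarz inequality, and $e_\pm$ are the same for $x$ and $x'$. Finally,
$$(m_+m_-)(x)+(m_+m_-)(x')=2(m_+m_-)(u)+2(m_+m_-)(v)\ge-2(U_+U_-+V_+V_-).$$
The two displays prove the claim. ∎

The next lemma, proved in Section 4, shows that $q$ rarely has a nonnegative average over many scales. What matters is that its exponent exceeds $1-H$, the dimension of the zero set.

**Lemma 7.** *If $0.97\le H<1$, there is $\theta>0$ such that, for all $t$ and $0<r_1<r_2$,*
$$\mathbb E\exp\Big(\frac\theta2\int_{r_1}^{r_2}q(B;t,r)\,\frac{dr}r\Big)\le(r_1/r_2)^{0.0305}.$$

**Theorem 8.** *Let $0.97\le H<1$.*

*(1) There is a Borel set $\Omega\subset C[0,s]$, of full measure under every $P_{x_0}$, with the following property. If $x,x'\in\Omega$ and $|x|=|x'|$ on an interval, then $x'=x$ on that interval or $x'=-x$ on that interval.*

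*(2) Let $X=x_0+B$ and $0<a<b<s$. Then $\operatorname{sgn}(X_aX_b)$ can be estimated from $|X_{t_1}|,\dots,|X_{t_N}|$ with error probability at most $CN^{-c}$.*

**Proof.** Fix $\eta>0$ and $0<\gamma<\eta/10$ with $0.03+2\gamma<0.0305(1-2\eta)$. Put
$$\delta=N^{2\gamma-H},\qquad J_N(x;t)=\int_{N^{\eta-1}}^{N^{-\eta}}q(x;t,r)\,\frac{dr}r.$$
For $0<a<b<1$ and large $N$, let $\Omega_N$ be the set of paths such that

- (i) $|x(t)-x(u)|\le N^\gamma|t-u|^{H-\gamma}$ for all $t,u$;
- (ii) $|x(a)|\ge N^{-\eta/2}$ and $|x(b)|\ge N^{-\eta/2}$;
- (iii) $J_N(x;t_j)<-1$ at every grid point $t_j\in[a,b]$ with $|x(t_j)|\le3\delta$.

Conditions (i) and (ii) fail with probability at most $CN^{-c}$, because the Hölder seminorm is integrable and $B_a,B_b$ have bounded densities. The variable $J_N(x;t_j)$ depends only on the increments in $[a/2,1]$. Given these, the event $|x(t_j)|\le3\delta$ has probability at most $C\delta$, by (2). By Lemma 7, Markov's inequality and a union bound, (iii) fails with probability at most
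$$CN\delta\,N^{-0.0305(1-2\eta)}=CN^{1-H+2\gamma-0.0305(1-2\eta)}.$$
Hence, for every $x_0$,
$$P_{x_0}(\Omega_N^c)\le CN^{-c}.\tag{10}$$

*Claim.* For large $N$, if $x,x'\in\Omega_N$ have the same modulus at the grid points of $[a,b]$, then $x(a)x(b)$ and $x'(a)x'(b)$ have the same sign.

Suppose not. Since $\Omega_N=-\Omega_N$, we may assume that $x(a)x'(a)>0>x(b)x'(b)$. By (i), each path oscillates by at most $\delta$ over a time $1/N$. So $\big||x|-|x'|\big|\le2\delta$ on $[a,b]$. On this interval the paths
$$\tilde x=\operatorname{sgn}(x)\min(|x|,|x'|),\qquad\tilde x'=\operatorname{sgn}(x')\min(|x|,|x'|)$$
are continuous, have the same modulus, and lie within $2\delta$ of $x$ and $x'$ respectively.

Let $t$ be the point that Lemma 6 gives for $\tilde x,\tilde x'$. Then $|x(t)|,|x'(t)|\le2\delta$. By (i) and (ii), $t$ is at distance at least $N^{-\eta}$ from $a$ and $b$ when $N$ is large. Therefore
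$$J_N(\tilde x;t)+J_N(\tilde x';t)\ge0.$$

Take a grid point $t_j\in[a,b]$ within $1/N$ of $t$. Then $|x(t_j)|,|x'(t_j)|\le3\delta$. For $|y|\le N^{-\eta}$, the increments $\tilde x(t+y)-\tilde x(t)$ and $x(t_j+y)-x(t_j)$ differ by at most $6\delta$.

Divide these increments by $|y|^H$, and let $N^{\eta-1}\le r\le N^{-\eta}$. In $L^2(\nu_r)$, the second has norm at most $CN^{2\gamma}$, by (i). Their difference has norm at most $C\delta r^{-H}\le CN^{2\gamma-\eta H}$. Consequently,
$$|J_N(\tilde x;t)-J_N(x;t_j)|\le CN^{4\gamma-\eta H}\log N\to0,$$
and the same holds for $x'$. But (iii) gives $J_N(x;t_j)+J_N(x';t_j)<-2$. This contradiction proves the claim.

For (1), let $\Omega$ consist of the paths that, for all rational $0<a<b<1$, lie in $\Omega_{2^n}$ for all large $n$. It has full measure by (10) and the Borel–Cantelli lemma. Suppose that $x,x'\in\Omega$ have the same modulus on an interval. By the claim, $xx'$ has one strict sign at all rational points inside it. Continuity completes the proof of (1).

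For (2), draw $X'$ independently from the conditional law of $X$ given the observed moduli, and guess $\operatorname{sgn}(X'_aX'_b)$. By the claim, the error probability is at most $2P_{x_0}(\Omega_N^c)$. The Bayes rule does at least as well. ∎

### 3.3 General observations and prediction

Let $X$ be admissible with $X_0=x_0$, and let $f:\mathbb R\to\mathbb R$. Call $c$ a *center* of $f$ if $f(2c-y)=f(y)$ for all $y$.

We say that $f(X)$ *determines* $X$ if the following holds in every coupling $(X,X')$ of two copies with $f(X)=f(X')$. Almost surely, either $X'=X$, or $x_0$ is a center and $X'=2x_0-X$. If this holds and $x_0$ is not a center, then $\mathcal F_s^{C,f(X)}=\mathcal F_s^{C,X}$ up to null sets, as one sees by taking the copies conditionally independent given $f(X)$.

**Theorem 9.** *Let $X$ be admissible, and let $f$ be real analytic and nonconstant.*

*(1) If $f$ has no center, then $f(X)$ determines $X$ for every $H\in(0,1)$.*

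*(2) If $f$ has a center, then $f(X)$ determines $X$ when $H\ge0.97$, and does not when $H<H_*$.*

**Proof.** The negative statement follows from Theorem 4(1) applied to $X-c$, for a center $c$. For the other statements, take a coupling with $f(X)=f(X')$.

By self-similarity and the ergodic theorem, $N^{2H-1}\sum_{t_j\le t}(B_{t_j}-B_{t_{j-1}})^2\to t$ in probability. Along a subsequence this holds almost surely for all rational $t$. By equivalence, it then holds for $X$ and $X'$ too. Along that subsequence, the same sums for $f(X)$ converge to $\int_0^tf'(X_u)^2du$. It follows that $|f'(X)|=|f'(X')|$.

Let $G$ be the group of isometries $g$ of $\mathbb R$ with $f\circ g=f$. Its translations form a proper closed subgroup of $\mathbb R$, hence a discrete one, and they have index at most $2$ in $G$. So the graphs of the elements of $G$ form a locally finite family of lines, and there are at most countably many centers.

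At a rational $t>0$, almost surely $f'(X_t)\ne0$, and so $f'(X_t')\ne0$. Near $t$ we then have $X'=g(X)$, where $g$ is $f$ followed by an analytic local inverse of $f$. On the range of $X$ near $t$, which is a nondegenerate interval, $|g'|=|f'|/|f'\circ g|=1$. Thus $g$ is an isometry, and $g\in G$ by analytic continuation. By continuity, $(X_t,X'_t)$ lies on one of our lines for every $t$.

Fix $t\in(0,1]$. If only one line passes through $(X_t,X'_t)$, then $X'=g(X)$ near $t$ for a single $g\in G$. Otherwise exactly two lines cross there. In that case $c=X_t$ and $c'=X'_t$ are centers, and $|X-c|=|X'-c'|$ near $t$. This cannot happen in (1). In (2), the paths $X-c$ and $X'-c'$ lie in $\Omega$ almost surely, simultaneously for all centers $c,c'$. Theorem 8 then gives a single $g$ near $t$ again.

Since $X$ is constant on no interval, $g$ is unique and locally constant in $t$. It is therefore constant on $(0,1]$. Letting $t\to0$ gives $g(x_0)=x_0$, which is the assertion. ∎

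We now return to prediction. Let $A$ be the fOU process (1), where $\lambda=0$ is allowed, and let $R=A^2$. For $T>s$, define
$$\Delta_N=\mathbb E\big(R_T-\mathbb E[R_T\mid\mathcal F_s^{D,R,N}]\big)^2-\mathbb E\big(R_T-\mathbb E[R_T\mid\mathcal F_s^{C,A}]\big)^2 .$$
This is the smallest excess error of any forecast based on $R_{t_1},\dots,R_{t_N}$, relative to the forecast based on the Gaussian path.

**Theorem 10.** *The limit $\Delta=\lim_N\Delta_N$ exists and equals $\inf_N\Delta_N$. Moreover,*
$$\Delta>0\quad\text{if }H<\sqrt2-\tfrac12\text{ and }H\ne\tfrac12,\qquad\qquad\Delta=0\quad\text{if }H=\tfrac12\text{ or }H\ge0.97.$$

**Proof.** Put $d=H-\frac12$. By the prediction formula of Fink, Klüppelberg and Zähle (2013),
$$\mu(A):=\mathbb E[A_T\mid\mathcal F^{C,A}_s]=e^{-\lambda(T-s)}A_s+\int_0^s\Psi(v)\,dB_v,$$
$$\Psi(v)=\frac{\sin\pi d}{\pi}\,v^{-d}(s-v)^{-d}\int_s^T\frac{z^d(z-s)^d}{z-v}\,e^{-\lambda(T-z)}\,dz.$$
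The conditional variance of $A_T$ is deterministic, so $\mathbb E[R_T\mid\mathcal F_s^{C,A}]$ is $\mu(A)^2$ plus a constant. By (3),
$$\Delta_N\to\Delta=\mathbb E\operatorname{Var}\big(\mu(A)^2\mid\mathcal F^{C,R}_s\big).$$
Also $\Delta_N\ge\Delta$, since $\mathcal F_s^{D,R,N}\subset\mathcal F_s^{C,R}$.

If $H=\frac12$, then $\Psi=0$ and $\mu(A)^2$ is a multiple of $R_s$. If $H\ge0.97$, let $A'$ be a conditionally independent copy of $A$ given $\mathcal F_s^{C,R}$. By Theorem 9, either $A'=A$, or $x_0=0$ and $A'=-A$. When $x_0=0$ the functional $\mu$ is odd. Thus $\mu(A')^2=\mu(A)^2$. In both cases $\Delta=0$.

Now let $H<H_*$ and $H\ne\frac12$. Suppose that $\Delta=0$, so that $\mu(x)^2$ is a function of $|x|$ for almost every path $x$. Adding $g\in C_c^\infty(0,s)$ to $A$ adds $g+\lambda\int_0^\cdot g$ to $B$. Hence, almost everywhere,
$$\mu(x+g)=\mu(x)+\ell(g),\qquad\ell(g)=\int_0^s(\lambda\Psi-\Psi')\,g\,dv.$$
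As $v\to0$, $\Psi(v)$ is asymptotic to a nonzero multiple of $v^{-d}$, and $d\neq0$. So $\Psi$ is not a multiple of $e^{\lambda v}$, and $\lambda\Psi-\Psi'$ is nonzero on some interval. We can therefore choose $a<b$, $g_1\in C_c^\infty(0,a)$ and $g_2\in C_c^\infty(b,s)$ with $\ell(g_1)=\ell(g_2)=1$.

Take the coupling $(A,A')$ of Theorem 4(1) for these $a,b$. For rational $c_1,c_2$, the processes $A+c_1g_1+c_2g_2$ and $A'+c_1g_1-c_2g_2$ have laws equivalent to that of $A$. On the reflection event they have the same modulus. Almost surely on that event, therefore,
$$(\mu(A)+c_1+c_2)^2=(\mu(A')+c_1-c_2)^2\qquad\text{for all rational }c_1,c_2.$$
The coefficients of $c_1c_2$ on the two sides are $2$ and $-2$, a contradiction. ∎

**Remark 11.** The lower bound $\Delta$ applies to every learning method, whatever its architecture or the number of simulated training paths. For $H\ge0.97$, any regression method that is $L^2$-consistent at each fixed $N$ attains the full-information forecast as the sample size and then $N$ tend to infinity.

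**Remark 12.** Observing two independent fBms on the line without their labels amounts to observing their sum and the modulus of their difference. The sum and the difference are independent. So the two particles can be followed through their collisions when $H\ge0.97$, and cannot when $H<H_*$.

## 4 Numerical evaluation of the exponent

We prove Lemma 7. No simulation is involved, and the numbers can be checked by hand. Put $\varepsilon=1-H\le0.03$ and $\theta=0.016/\varepsilon$. By stationarity of the increments and self-similarity, we may take $t=0$, $r_1=1$ and $r_2=e^L$.

### 4.1 Reduction to stationary processes

The even and odd parts
$$Z_e(u)=e^{-Hu}\,\frac{B_{e^u}+B_{-e^u}}{\sqrt2},\qquad Z_o(u)=e^{-Hu}\,\frac{B_{e^u}-B_{-e^u}}{\sqrt2}$$
are independent stationary processes. The binomial series gives their covariances:
$$C_e(u)=e^{-H|u|}-\sum_{j\ge2\ \rm even}\binom{2H}{j}e^{-(j-H)|u|},\qquad C_o(u)=\sum_{j\ \rm odd}\binom{2H}{j}e^{-(j-H)|u|}.$$
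For $j\ge2$, the coefficient $\binom{2H}j$ has sign $(-1)^j$. The coefficients in the first sum add up to $2^{2H-1}-1<1$, so $C_e\ge0$. The spectral densities therefore satisfy
$$S_e(\xi)\le\int_{\mathbb R}C_e\le\frac2H-\frac{2H(2H-1)}{2-H}=\frac{2\varepsilon(5-5\varepsilon+2\varepsilon^2)}{1-\varepsilon^2}\le10\varepsilon,$$
$$S_o(\xi)\le\bar S(\xi):=\frac{4H\varepsilon}{\varepsilon^2+\xi^2}.$$

Let $\kappa(u)=(1+H)e^{-(1+H)u}\mathbf 1_{u>0}$, and put
$$g(\xi)=|\hat\kappa(\xi)|^2=\frac{(1+H)^2}{(1+H)^2+\xi^2},\qquad M_e=\kappa*Z_e,\qquad M_o=\kappa*Z_o.$$
In logarithmic time, averaging against $\nu_r$ is convolution with $\kappa$. Hence $q(B;0,e^u)=q_1(u)-q_2(u)$, where
$$q_1=\tfrac12\,\kappa*Z_e^2+M_e^2+\tfrac12\big(\kappa*Z_o^2-M_o^2\big)\ge0,\qquad q_2=\tfrac12M_o^2.$$
Let $K_i$ be the operator of the form $\int_0^Lq_i\,du$.

The Cameron–Martin unit ball consists of the pairs $(z_e,z_o)$ in $L^2(\mathbb R)$ with $\frac1{2\pi}\int(|\hat z_e|^2/S_e+|\hat z_o|^2/S_o)\le1$. Since $q_1\ge0$, we may extend its integral to $\mathbb R$ and apply Plancherel's theorem. This gives
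$$\|K_1\|\le\max\Big\{\sup\big(\tfrac12+g\big)S_e,\ \sup\tfrac12(1-g)\bar S\Big\}\le\max\{15\varepsilon,\varepsilon/2\}.$$
Thus $\theta\|K_1\|\le0.24$.

### 4.2 The two determinants

Integrating the covariance of $B$ over the unit square gives
$$\mathbb EM_e^2=\beta\,(2+2H-4^H),\qquad\mathbb EM_o^2=\beta\,(4^H-1),\qquad\beta=\frac{1+H}{1+2H}.$$
For $\varepsilon\le0.03$ we have $\frac23+\frac\varepsilon9\le\beta\le0.671$ and $4^H\ge4-5.55\varepsilon$. Hence $\mathbb EM_e^2\le2.4\varepsilon$ and $\mathbb EM_o^2\ge2-3.4\varepsilon$. As $\mathbb EZ_e^2+\mathbb EZ_o^2=2$,
$$\mathbb Eq_1=1+\mathbb EM_e^2-\tfrac12\mathbb EM_o^2\le4.1\varepsilon,\qquad\frac1{2\pi}\int(\bar S-gS_o)\,d\xi=2H-\mathbb EM_o^2\le1.4\varepsilon.$$

Since $-\log(1-y)\le1.15y$ on $[0,0.24]$,
$$-\tfrac12\log\det(I-\theta K_1)\le\tfrac12\cdot1.15\cdot0.016\cdot4.1\,L\le0.0378L.$$

For $K_2$ we use (7), the inequalities $0\le gS_o\le\bar S$, and the identity
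$$\int_{\mathbb R}\log\Big(1+\frac y{\varepsilon^2+\xi^2}\Big)d\xi=2\pi\big(\sqrt{\varepsilon^2+y}-\varepsilon\big).$$
They give
$$\begin{aligned}\frac1{2L}\log\det(I+\theta K_2)&\ge\frac1{4\pi}\int\log\Big(1+\frac\theta2\bar S\Big)d\xi-\frac\theta{8\pi}\int(\bar S-gS_o)\,d\xi\\&\ge\tfrac12\Big(\sqrt{\varepsilon^2+0.032(1-\varepsilon)}-\varepsilon\Big)-0.0056.\end{aligned}$$
The expression under the root equals $(\varepsilon-0.016)^2+0.031744$, which exceeds $0.178^2$. So the right side is at least $0.074-0.0056=0.0684$.

By (6), the expectation in Lemma 7 is at most $e^{(0.0378-0.0684)L}\le e^{-0.0305L}$. ∎

## 5 Conclusions

Whether a fractional process can be forecast as well from its square as from the process itself depends on the Hurst index. Below $\sqrt2-\frac12$, the path has exceptional zeros at which it can be reflected without becoming singular to its own law. Except for Brownian motion, this causes a prediction error that no sampling frequency removes. From $0.97$ on, the memory of the process encodes all relative signs in the modulus, and discrete predictors converge to the full-information predictor.

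We have not located the transition for full recovery exactly, nor shown that recovery is monotone in $H$. For $\sqrt2-\frac12\le H<0.97$, Theorem 4(2) shows that any remaining ambiguity must change the relative sign on a set with no isolated points. We conjecture that no such ambiguity exists, so that $\sqrt2-\frac12$ is the critical index for full recovery as well.

## Appendix A

**Proof of Lemma 1.** Apart from the two vectors $B_{-1}$ and $B_2$, the outer space is generated by step functions supported outside $(-1,2)$. The inner space is generated by step functions supported in $[0,1]$. The inner product of an inner step function $u$ and an outer one $v$ is
$$H(2H-1)\iint u(x)\,v(y)\,|x-y|^{2H-2}\,dx\,dy.$$
Multiply the kernel by smooth cutoffs in $x$ and in $y$ that have disjoint supports and equal $1$ on these two sets. Split the result by a smooth dyadic partition of unity in $y$.

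The $j$th piece has the form $2^{j(2H-2)}k_j(x,2^{-j}y)$, with $(k_j)_{j\ge0}$ bounded in $C_c^\infty(\mathbb R^2)$. By scaling, its norm in $\dot H^{H-1/2}\otimes\dot H^{H-1/2}$ is at most $C2^{j(2H-2)}2^{j(1-H)}$, which is summable. By duality, the bilinear form is Hilbert–Schmidt. Adding two dimensions does not change this.

If the operator norm were $1$, compactness would give a nonzero $u\in\dot H^{1/2-H}$ lying in both spaces. As a distribution, $u$ would be supported in $[0,1]$ and constant on $(0,2)$. It would therefore be supported at $0$, and $\hat u$ would be a nonzero polynomial. This contradicts $\int|\hat u|^2|\xi|^{1-2H}d\xi<\infty$. ∎

**Proof of Lemma 3.** Write $i=k+1-x$ and $j=k+y$, where $x,y\ge1$ and $y\le2N$. Under $Q_k$ the two blocks are independent. By Lemma 2(1), with $p=k+1$ and $p=k$, both covariance matrices are dominated as quadratic forms by $\Sigma(x,x')=\mathbb E[B_xB_{x'}]$. With $\delta=\min(H,1-H)$,
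$$|\Sigma(y,y')|\le C(yy')^H(y/y')^{\delta}\qquad\text{for }y\le y'.$$
By (4), $\sum_x|\Gamma_{ij}|\,x^Hy^H\le C/y$.

Let $n$ be the least integer with $2^n>2N$. For $0\le p<n$, let $U_p$ be the sum of the terms of $W_k$ with $y\ge2^p$. Let $\bar U_p$ be the sum of the absolute values of the terms with $2^p\le y<2^{p+1}$. Expectations below are under $Q_k$. The triangle inequality in $L^2$ gives $\mathbb E\bar U_p^2\le C$.

The variance of a bilinear form in two independent centered vectors is monotone in each covariance matrix. Replacing both matrices by $\Sigma$, we obtain
$$\mathbb EU_p^2\le C\sum_{2^p\le y\le y'<2^n}\frac1{yy'}\Big(\frac y{y'}\Big)^{\delta}\le C(n-p).$$
Since $U_p$ is a Gaussian polynomial of degree two, $\mathbb EU_p^4\le C(n-p)^2$. Put $\eta'=\eta\log2$. By Markov's inequality,
$$Q_k\Big(|U_p|+\bar U_p>\eta'(n-p)+C_1\text{ for some }p\Big)\le C\sum_{m\ge1}\Big(\frac{m^2}{(\eta'm+C_1)^4}+\frac1{(\eta'm+C_1)^2}\Big).$$
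This is at most $\frac12$ for large $C_1$.

Given $l\ge k$, choose $p$ with $2^p\le1+l-k<2^{p+1}$. Then $|W_{kl}|\le|U_p|+\bar U_p$ and $n-p\le\log_2\frac N{1+l-k}+3$. The lemma follows with $C_0=C_1+3\eta'$. ∎
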